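\documentclass[11pt,reqno,oneside]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=2.75cm]{geometry}
\usepackage{indentfirst}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[linesnumbered,vlined,ruled]{algorithm2e}
\usepackage[colorlinks,linkcolor=blue]{hyperref}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}_2}
\DeclareMathOperator{\conv}{conv}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\begin{document}

\title{No polynomial algorithm for the assignment problem\\ is a direct type algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study V.\,A.~Bondarenko's linear separating algorithms of direct type, whose complexity is bounded from below by the clique number of the polytope graph.
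A.\,N.~Maksimenko showed that the Kuhn--Munkres algorithm is not of this type.
We prove that the obstacle is the problem itself. Under either of the two definitions of the class, every direct type algorithm for the $n\times n$ assignment problem makes at least $2^{n^{1-o(1)}}$ comparisons in the worst case, although the clique number is only quadratic.
The bound comes from another invariant of the polytope graph.
For 0/1 problems, under the first definition and with degenerate leaves allowed, this invariant determines the direct type complexity up to a factor polynomial in the dimension.
\end{abstract}

\section{Introduction}

Since the 1980s, clique numbers of polytope graphs have been estimated for many problems of combinatorial optimization~\cite{Bond:1995,BondBook:2008,BondNik:2013}.
They turned out to be polynomial for sorting, spanning trees and shortest paths, and superpolynomial for the traveling salesman problem, maximum cut and other NP-hard problems.
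The link with complexity is the class of direct type algorithms, introduced by Bondarenko in 1983: such an algorithm needs at least $\omega-1$ comparisons, where $\omega$ is the clique number.
The value of this link depends on two questions. Does the class contain efficient algorithms for the classical tractable problems? And does $\omega$ characterize complexity at least inside the class?

In 2014 Maksimenko~\cite{Maks:2014} showed that the Kuhn--Munkres algorithm for the assignment problem, and hence Edmonds' matching algorithm, is not of direct type.
In 2018 he proved the same for the classical branch and bound algorithm for the traveling salesman problem, under both of Bondarenko's definitions~\cite{Maks:2018}.
These results concern particular algorithms. They leave open the possibility that another order of comparisons, or another method, gives a polynomial direct type algorithm for the assignment problem.
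Tractable problems with no such algorithm are known, for instance optimization over a cyclic polytope~\cite{Maks:lattice}, but there the reason is an exponential clique.
For the assignment polytope, cliques of size about $n^2/4$ are constructed in~\cite{Huang}, and a short parity argument (Lemma~\ref{lem:clique}) shows that the clique bound cannot give more than $O(n^2)$.

Below we prove that, under either definition, a direct type algorithm for the assignment problem of order $n\ge4$ makes at least
\[
2^{\,n/2^{7\sqrt{\log n}}}=2^{\,n^{1-o(1)}}
\]
comparisons in the worst case (Theorem~\ref{thm:main}; logarithms are binary).
This is close to the $n2^{n-1}$ comparisons of dynamic programming over subsets.
Thus the assignment problem gives a negative answer to both questions.
We know of no earlier superpolynomial lower bound for this class that does not come from a clique.
We also find an invariant $\rho$ of the polytope graph that replaces $\omega$. For every 0/1 problem in dimension $m$, the least height of a direct type tree lies between $\rho$ and $m\rho+O(m^2\log m)$ (Theorem~\ref{thm:rho}). This statement concerns the first definition, and its upper bound uses the degenerate leaves that the definition permits.

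The main step is to find a pseudorandom induced subgraph of nearly exponential size in the graph of the assignment polytope (Theorem~\ref{thm:embed}).
Two known exponential bounds are related to ours, but are not used: this graph has exponential chromatic number~\cite{KLR}, and $(\min,+)$-circuits for the assignment problem have exponential size~\cite{JerrumSnir}. Unlike such circuits, direct type algorithms may choose arbitrary linear tests adaptively.

The plan of the paper is as follows.
Section~\ref{sec:problem} describes the assignment problem and the dynamic programming algorithm.
Section~\ref{sec:direct} contains the two definitions and a lower bound that applies to both.
In Section~\ref{sec:networks} we build auxiliary networks, and in Section~\ref{sec:embed} we turn them into permutations.
The main theorem is proved in Section~\ref{sec:main}, and the characterization by $\rho$ in Section~\ref{sec:rho}.

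\section{The assignment problem}
\label{sec:problem}

A \emph{problem} is a set $X\subseteq\{0,1\}^m$ of at least two \emph{solutions}. Given an \emph{input} $C\in\R^m$, one has to find $\bm x\in X$ minimizing $\langle \bm x,C\rangle$.
Put
\[
K(\bm x)=\{C \mid \langle \bm x,C\rangle\le\langle \bm y,C\rangle \text{ for all } \bm y\in X\}.
\]
Since $\bm x$ is the only optimum for $C=\bm 1-2\bm x$, this cone is \emph{solid}, that is, it has interior points.
All cones below are rational, so it makes no difference whether inputs are real or integer.
Two solutions are \emph{adjacent} if for some input they are the only two optima.
This defines the \emph{graph of $X$}, which is the graph of the polytope $\conv(X)$. Its clique number is denoted by $\omega(X)$.

The \emph{assignment problem} $X_n$ consists of all $n\times n$ permutation matrices, which we identify with permutations of $[n]=\{1,\dots,n\}$.
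It is known~\cite{Balinski} that $\sigma$ and $\tau$ are adjacent if and only if $\sigma\tau^{-1}$ (equivalently, $\tau^{-1}\sigma$) has exactly one \emph{nontrivial} cycle, that is, one cycle of length greater than one.

The following application of the ``oddtown'' method (see~\cite{Jukna}) is needed only to compare our bound with the clique bound.

\begin{lemma}
\label{lem:clique}
$\omega(X_n)\le (n-1)^2+2$.
\end{lemma}
\begin{proof}
Let $p(\sigma)$ be the parity of $\sigma$. For adjacent $\sigma,\tau$ the nontrivial cycle of $\sigma\tau^{-1}$ has length $n-\langle\sigma,\tau\rangle$, so
$\langle\sigma,\tau\rangle\equiv n+1+p(\sigma)+p(\tau)\pmod 2$.
Let $\sigma_0,\dots,\sigma_r$ be a clique. Reduced modulo~2, the matrices $u_i=\sigma_i-\sigma_0$, $i\in[r]$, lie in the $(n-1)^2$-dimensional space of matrices with zero row and column sums.
Over $\F$ we have $\langle u_i,u_i\rangle=0$ and $\langle u_i,u_j\rangle=3(n+1)+n=1$ for $i\ne j$.
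This Gram matrix differs from the identity by a matrix of rank one. Hence $r-1\le(n-1)^2$.
\end{proof}

For the upper bound we use the standard Algorithm~\ref{alg}. For each $J\subseteq[n]$ it finds a cheapest assignment $P(J)$ of the first $|J|$ rows to the columns in $J$. Partial assignments are also regarded as 0/1 matrices. The algorithm makes $\sum_{J\ne\varnothing}(|J|-1)<n2^{n-1}$ comparisons.

\begin{algorithm}[ht]
\DontPrintSemicolon
\caption{Dynamic programming for the assignment problem}
\label{alg}
$P(\varnothing):=\varnothing$\;
\ForEach{nonempty $J\subseteq[n]$, in order of nondecreasing size}{
  form the candidates $P(J,c):=P(J\setminus\{c\})\cup\{(|J|,c)\}$, $c\in J$\;
  \While{at least two candidates remain}{
    take the first two, $P$ and $P'$, test the sign of $\langle P-P',C\rangle$, and reject the more expensive one (either one in case of a tie)\;
  }
  $P(J):={}$the remaining candidate\;
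}
\Return{$P([n])$}\;
\end{algorithm}

\section{Direct type algorithms}
\label{sec:direct}

The three definitions in this section are due to Bondarenko. We take them from the account in~\cite{Maks:2018}; see also~\cite{BondBook:2008,Maks:lattice}.

\begin{definition}
\label{def:tree}
A \emph{linear separating tree} for $X$ is a finite rooted binary tree of the following kind.
Each internal node carries a nonzero vector $B\in\Z^m$, and its two outgoing arcs have signs $+1$ and $-1$. Each leaf is labeled by a solution.
For every chain $B_1d_1\dots B_hd_h\bm x$ from the root to a leaf, where $d_i$ is the sign of the arc leaving $B_i$, the inequalities $d_i\langle B_i,C\rangle\ge0$, $i\in[h]$, imply $C\in K(\bm x)$.
\end{definition}

An algorithm is identified with its tree, and its complexity is the height of the tree. Every solution labels some leaf, because it is the only optimum for some input.

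We make two conventions explicit. First, tests with $B=0$ are excluded: they carry no information, and they would make condition~(*) below vacuous. Second, the definition permits \emph{degenerate} leaves, whose inequalities define a cone that is not solid. Our lower bounds hold for trees with or without such leaves. In the upper bounds we allow them.

For an internal node $B$, let $X_B^+$ and $X_B^-$ be the sets of labels in its two branches. The sets $R_B^+=X_B^-\setminus X_B^+$ and $R_B^-=X_B^+\setminus X_B^-$ consist of the labels lost along the positive and the negative arc, respectively.

\begin{definition}
\label{def:direct1}
A linear separating tree is of \emph{direct type} if
$\min\{|R_B^+\cap Y|,|R_B^-\cap Y|\}\le1$
for every internal node $B$ and every clique $Y\subseteq X$.
\end{definition}

For $d=\pm1$, let $E_B^d$ be the set of all $\bm y\in X$ for which the conditions $d\langle B,C\rangle>0$ and $C\in K(\bm y)$ are inconsistent.
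As in~\cite{Maks:2018}, the second notion is distinguished by quotation marks.

\begin{definition}
\label{def:direct2}
A linear separating tree is of \emph{``direct type''} if every chain $B_1d_1\dots B_hd_h\bm x$ from the root to a leaf has two properties:
\begin{itemize}
\item[(*)] every neighbor of $\bm x$ belongs to $E_{B_i}^{d_i}$ for some $i\in[h]$;
\item[(**)] for each $i\in[h]$, if $E_{B_i}^{d_i}$ contains a neighbor of $\bm x$ and the cone $K(\bm x)\cap\{C\mid d_i\langle B_i,C\rangle\le0\}$ is solid, then the branch leaving $B_i$ with sign $-d_i$ has a leaf labeled $\bm x$.
\end{itemize}
\end{definition}

Bondarenko proved that trees of both kinds have height at least $\omega(X)-1$. We extend this bound from cliques to arbitrary sets, using the configuration on which the first counterexample of~\cite{Maks:2018} is based.

Call two disjoint sets of vertices of a graph \emph{linked} if some clique of size four has two vertices in each of them.
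For $|S|\ge2$ put
\[
\beta(S)=\max\bigl\{\min\{|A|,|A'|\} \bigm| A,A'\subseteq S \text{ are disjoint and not linked}\bigr\}.
\]
Always $\beta(S)\ge1$, and $\beta(S)=1$ if $S$ is a clique.

\begin{lemma}
\label{lem:adversary}
Let $S\subseteq X$ and $|S|\ge2$.
\begin{itemize}
\item[\textup{(a)}] Every direct type tree for $X$ has height at least $(|S|-1)/\beta(S)$.
\item[\textup{(b)}] If all elements of $S$ are adjacent to some $\bm x\in X$, then every ``direct type'' tree for $X$ has height at least $|S|/\beta(S)$.
\end{itemize}
\end{lemma}
\begin{proof}
(a) Definition~\ref{def:direct1} says exactly that $R_B^+$ and $R_B^-$ are not linked. So at each node one of the arcs loses at most $\beta(S)$ labels from $S$. Follow such arcs from the root, where all $|S|$ labels are present, to a leaf, where at most one is left.

(b) Consider a node $B$. The sets $E_B^{+1}$ and $E_B^{-1}$ are disjoint, since $B\ne0$ and all cones $K(\bm y)$ are solid.
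Suppose that $\bm y\in E_B^{+1}$ and $\bm y'\in E_B^{-1}$ are adjacent.
Then $K(\bm y)\cap K(\bm y')$ lies in $B^\perp$ and, by adjacency, contains a nonempty relatively open subset of $(\bm y-\bm y')^\perp$. Hence $\bm y-\bm y'$ is parallel to $B$.
No three 0/1 vectors lie on a line. Therefore
\begin{equation}
\label{eq:matching}
\text{each element of $E_B^{-d}$ has at most one neighbor in $E_B^{d}$}\qquad(d=\pm1).
\end{equation}
In particular, these two sets are not linked.

We descend from the root, always keeping a leaf labeled $\bm x$ below us and using only arcs with $|E_B^d\cap S|\le\beta(S)$.
To see that this is possible, let the branch of $B$ with sign $d$ contain the label $\bm x$, and suppose that $|E_B^d\cap S|>\beta(S)$.
Then $|E_B^{-d}\cap S|\le\beta(S)$.
Moreover, $\bm x$ has at least two neighbors in $E_B^d$, so $\bm x\notin E_B^{-d}$ by~\eqref{eq:matching}.
Thus the solid convex cone $K(\bm x)$ meets the open half-space $d\langle B,C\rangle<0$, and the cone in~(**) is solid.
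By~(**), the branch with sign $-d$ also contains the label $\bm x$, and we take it.

The descent ends at a leaf labeled $\bm x$. By~(*), the sets $E_B^d$ along the way cover $S$.
\end{proof}

It remains to find a large set $S\subseteq X_n$ with small $\beta(S)$. This takes the next two sections.

\section{Coherent networks of almost linear size}
\label{sec:networks}

A \emph{network} over $\F^k$ is a digraph without loops or parallel arcs in which each vertex $v$ has at most two outgoing arcs and is labeled by a linear form $\ell_v$ on $\F^k$. We require that, unless $v$ is a sink, $\ell_v$ equals the sum of the labels of the out-neighbors of $v$. Directed cycles are allowed.

A vertex $v$ is \emph{active} for $z\in\F^k$ if $\ell_v(z)=1$.
An active vertex that is not a sink has exactly one active out-neighbor, its \emph{successor}.
So in the subgraph $N_z$ of a network $N$ induced by the active vertices, the arcs are exactly those leading from a vertex to its successor.

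\begin{definition}
A network $N$ with distinguished vertices $o_1,\dots,o_M$, called \emph{outputs}, is \emph{coherent} if:
\begin{itemize}
\item[(N1)] for every $z$, the graph $N_z$ has no directed cycle, and hence is a disjoint union of trees, each directed to a sink;
\item[(N2)] for every $z$, all active outputs lie in the same tree;
\item[(N3)] for all nonzero $z,z'$, some output is active for both $z$ and $z'$;
\item[(N4)] the label of each sink is one of the coordinates $z_1,\dots,z_k$, and each coordinate is the label of some output.
\end{itemize}
\end{definition}

In such a network the active outputs all arrive at the same nonzero coordinate of $z$, although each step reads only two labels.
Our construction borrows three ideas: intersecting codes~\cite{CohenLempel}, the traversal of a tree of computations used in reversible simulation~\cite{LMT}, and a recursion of the kind used in~\cite{Bennett}.

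\begin{lemma}
\label{lem:step}
Suppose there is a coherent network over $\F^k$ with $V$ vertices and $M$ outputs. Then for every $r\ge2$ there is a coherent network over $\F^{rk}$ with at most $6rV+8r^2M$ vertices and at most $6rM$ outputs.
\end{lemma}
\begin{proof}
Let $N$ be the given network. Write $z\in\F^{rk}$ as $(z^1,\dots,z^r)$ with $z^i\in\F^k$.

\emph{Switches.}
Let vertices $p,p'$ have the same label $\ell$, and let a vertex $u$ have label $\ell'$.
A \emph{switch from $p$ to $p'$ with exit $u$} consists of a new \emph{middle} vertex $p^*$ with label $\ell+\ell'$ and the arcs
\[
p\to u,\qquad p\to p^*,\qquad p^*\to u,\qquad p^*\to p'.
\]
The sum rule holds at $p$ and $p^*$. If $p$ is active, the walk along successors goes from $p$ to $u$ when $u$ is active, and through $p^*$ to $p'$ otherwise. If $p$ is inactive, then $p^*$ has no active in-neighbor and lies on no cycle of active vertices.

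\emph{Blocks.}
For each $i\in[r]$ we build a block. It starts with a copy $N^i$ of $N$, whose labels are evaluated at $z^i$ and whose outputs are denoted by $o^i_1,\dots,o^i_M$.
For a vertex $v$ of $N^i$, let $d(v)$ be its in-degree in $N^i$. Put $e(v)=d(v)+i-1$ if $v$ is an output and $e(v)=d(v)$ otherwise.
Create new vertices $(v,0),\dots,(v,e(v))$, the \emph{positions} of $v$, all with the label of $v$. Connect them as follows.
\begin{enumerate}
\item If $u$ is the $j$th in-neighbor of $v$ in $N^i$, add a switch from $(v,j-1)$ to $(v,j)$ with exit $(u,0)$, and add the arc $(u,e(u))\to(v,j)$.
\item If $v=o^i_\mu$, then for each $h\in[i-1]$ add a switch from $(v,d(v)+h-1)$ to $(v,d(v)+h)$ with exit $o^h_\mu$. We call these exits \emph{jumps}.
\item For each sink $s$ of $N^i$, add the arc $s\to(s,0)$.
\end{enumerate}
The arcs leaving $(u,e(u))$ correspond to the arcs leaving $u$ in $N^i$, so the sum rule holds everywhere. The sinks are now the vertices $(s,e(s))$, where $s$ is a sink of some $N^i$.

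Fix $z$, and suppose for a moment that all jumps are ignored. The active in-neighbors of an active vertex $v$ of $N^i$ are its children in the forest given by~(N1).
By induction on the height of the subtree of $v$, the walk from $(v,0)$ is a depth-first traversal: it visits every position of every vertex of this subtree exactly once, with $(v,e(v))$ last.
This orders the positions belonging to each tree.
The actual walk goes from an active position that is not a sink either to the next position in this order, or by a jump to an earlier block. It never returns from the positions of block $i$ to $N^i$. Hence the active vertices span no directed cycle.

Let $z\ne0$, and let $\lambda$ be the least index with $z^\lambda\ne0$.
By~(N2), the walks from all active outputs of $N^\lambda$ reach the same sink $s$ of $N^\lambda$. Earlier blocks have no active outputs, so no jump is taken, and these walks end at $(s,e(s))$.

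Now consider an active output of $N^i$ with $i>\lambda$. Its walk reaches the root of its tree in $N^i$ and starts the traversal of this tree, which contains all active outputs of $N^i$.
By~(N3), there is $\mu$ such that both $o^i_\mu$ and $o^\lambda_\mu$ are active.
Hence the walk takes a jump, at the latest the one to $o^\lambda_\mu$, and arrives at an active output of an earlier block.
By induction on $i$, the walks from all active vertices $o^i_\mu$ end at the same sink $(s,e(s))$.

\emph{New outputs.}
For nonzero $a,a'\in\F^r$, a random linear form equals $1$ at both with probability at least $1/4$.
Since $4^r(3/4)^{5r}<1$, there are $5r$ forms such that for every pair $a,a'$ one of them has this property. Discard zero forms and add the $r$ coordinates. This gives a set $\mathcal G$ of at most $6r$ forms.

For each $\mu\in[M]$ and $g\in\mathcal G$ we create an output with label
\[
g\bigl(\ell_{o_\mu}(z^1),\dots,\ell_{o_\mu}(z^r)\bigr).
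\]
It is a sum of labels of some of the vertices $o^1_\mu,\dots,o^r_\mu$. We attach it to them by a chain of at most $r$ new vertices, itself included, labeled by the partial sums. These new outputs are the only outputs of the new network.

The chains create no directed cycles and no sinks, and the walk from an active new output reaches an active vertex $o^i_\mu$. This proves (N1) and~(N2).
Given nonzero $z,z'$, apply~(N3) for $N$ to a nonzero component of each. We obtain $\mu$ for which the argument of $g$ above is nonzero for both $z$ and $z'$, and a suitable $g\in\mathcal G$ gives~(N3).
Property~(N4) is inherited, since $\mathcal G$ contains the coordinates.

\emph{Size.}
A block has at most $2V+rM$ switches. It consists of $V$ vertices of $N^i$, $V$ initial positions, and one further position and one middle vertex per switch. This makes at most $6V+2rM$ vertices. The chains add at most $6r^2M$ vertices in total.
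\end{proof}

\begin{lemma}
\label{lem:network}
For every integer $t\ge1$ and $k=2^{t^2}$ there is a coherent network over $\F^k$ with at most $2^{5t}k$ vertices.
\end{lemma}
\begin{proof}
A single vertex with label $z_1$, serving as both sink and output, is a coherent network over $\F$.
By induction, $j$ applications of Lemma~\ref{lem:step} give a coherent network in dimension $r^j$ with at most $(6r)^j$ outputs and at most $(6r)^j(1+2rj)$ vertices.
Take $r=2^t$ and $j=t$, and note that $1+t2^{t+1}\le5^t$.
\end{proof}

\section{The graph of $X_n$ contains a large pseudorandom graph}
\label{sec:embed}

For even $k$, define a quadratic function on $\F^k$ by
\[
Q(z)=\sum_{j=1}^{k/2}z_{2j-1}(1+z_{2j}).
\]
Let $\Gamma_k$ be the graph on $\F^k$ in which $a$ and $b$ are adjacent when $Q(a+b)=1$.

\begin{theorem}
\label{thm:embed}
Let $t\ge1$ be an integer, $k=2^{t^2}$ and $n\ge2^{t^2+5t+5}$. Then $\Gamma_k$ is an induced subgraph of the graph of $X_n$.
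\end{theorem}

We use the classical description of maps by permutations (see~\cite{LandoZvonkin}).
A \emph{map} is a multigraph without loops, with a cyclic order of the edges at each vertex.
Its \emph{faces} are the closed walks given by the following rule: having entered a vertex along an edge, leave along the next edge in the cyclic order. Each direction of each edge belongs to exactly one face.
Attaching a pendant edge to a nonisolated vertex only inserts a detour into one face.
In particular, a connected map with exactly one cycle has two faces, one for each direction of the cycle.

Let $H$ be a map whose vertices $v$ are labeled by linear forms $\ell_v$ on $\F^k$.
For $a,b\in\F^k$, let $H(a,b)$ be the map induced by the vertices active for $a+b$. It inherits the cyclic orders of $H$, except that we reverse them at the vertices with $\ell_v(b)=1$.

\begin{lemma}
\label{lem:map}
There are permutations $\sigma_a$, $a\in\F^k$, of a set of size $|V(H)|+2|E(H)|$ with the following property. If $H(a,b)$ has no isolated vertices, then the number of nontrivial cycles of $\sigma_a\sigma_b^{-1}$ equals the number of faces of $H(a,b)$.
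\end{lemma}
\begin{proof}
The ground set consists of the vertices and the half-edges of $H$.
Let $\gamma_v$ cyclically permute the half-edges at $v$, in their given order, together with the point $v$ inserted at any place.
For each edge $e$, let $\tau_e$ swap its two halves, and choose one of its ends $u(e)$.
Reading the values of the forms as the integers $0$ and $1$, put
\[
\varphi_a=\prod_v\gamma_v^{\ell_v(a)},\qquad
\psi_a=\prod_e\tau_e^{\ell_{u(e)}(a)},\qquad
\sigma_a=\psi_a\varphi_a.
\]
Permutations are composed from right to left. In each of the two products the factors have disjoint supports.
The permutation $\sigma_a\sigma_b^{-1}$ is conjugate to
\[
\pi=(\varphi_a\varphi_b^{-1})(\psi_b^{-1}\psi_a)
=\Bigl(\prod_{v\text{ active}}\tilde\gamma_v\Bigr)\Bigl(\prod_{u(e)\text{ active}}\tau_e\Bigr),
\]
where activity refers to $a+b$, and $\tilde\gamma_v$ is $\gamma_v^{-1}$ if $\ell_v(b)=1$ and $\gamma_v$ otherwise.

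Let $v$ be active. Then $\pi(v)=\tilde\gamma_v(v)$. Let $e=vw$ be an edge, with halves $h$ at $v$ and $\bar h$ at $w$. There are three cases:
\begin{itemize}
\item if $w$ is active, then $\pi(h)=\tilde\gamma_w(\bar h)$;
\item if $w$ is inactive and $u(e)=w$, then $\pi(h)=\tilde\gamma_v(h)$;
\item if $w$ is inactive and $u(e)=v$, then $\pi(h)=\bar h$ and $\pi(\bar h)=\tilde\gamma_v(h)$.
\end{itemize}
None of the points whose images we have listed is fixed by $\pi$, and all other points are fixed.
Thus $\pi$ turns around an active vertex until it meets an edge of $H(a,b)$, crosses this edge, and continues at the other end.
Since $H(a,b)$ has no isolated vertices, every nontrivial cycle of $\pi$ contains a half-edge of $H(a,b)$. On these half-edges, the first return under $\pi$ is exactly the rule defining the faces.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:embed}]
Let $N$ be the network of Lemma~\ref{lem:network}, with $V$ vertices. By~(N4) we may number its outputs so that $o_i$ has label $z_i$ for $i\in[k]$.
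Take three copies of $N$, all over the same space $\F^k$, and regard their arcs as edges. Write $v^0,v^1,v^2$ for the copies of a vertex $v$. Add the following vertices.
\begin{itemize}
\item For each sink $s$, with label $z_i$ say, add a vertex $c_s$ with label $z_i$. Join it to
\begin{equation}
\label{eq:order}
s^0,\quad s^1,\quad o_i^0,\quad s^2
\end{equation}
in this cyclic order.
\item For each $j\in[k/2]$, add a vertex $w_j$ with label $z_{2j-1}+z_{2j}$. Join it to $o^1_{2j-1}$, $o^2_{2j-1}$ and $o^0_{2j}$.
\end{itemize}
The edges at $v^1$ correspond naturally to the edges at $v^2$, the new edges included. Choose the same cyclic order at these two vertices. All remaining cyclic orders are arbitrary.
Call the resulting map $H$. Since $k\le V$, it has at most $5V$ vertices and at most $12V$ edges.
Lemma~\ref{lem:map} gives permutations $\sigma_a$ of at most $29V\le n$ points, and we extend them by fixed points to $[n]$.

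It suffices to prove that, for $z=a+b\ne0$, the map $H(a,b)$ has no isolated vertices, and has one face if $Q(z)=1$ and two faces if $Q(z)=0$. Then the $\sigma_a$ are distinct and induce $\Gamma_k$.

The vertex $w_j$ is active in two cases. If $(z_{2j-1},z_{2j})=(0,1)$, it is a pendant vertex attached to $o^0_{2j}$. If $(z_{2j-1},z_{2j})=(1,0)$, it is the middle of a path of length two from $o^1_{2j-1}$ to $o^2_{2j-1}$. We call such a path a \emph{rung}. The number $L$ of rungs satisfies $L\equiv Q(z)\pmod2$.

Let $H_0$ be $H(a,b)$ with the middle vertices of the rungs deleted.
Direct the edges of the three copies as in $N$, and the other edges as
\[
s^0,s^1,s^2\to c_s,\qquad c_s\to o^0_i,\qquad w_j\to o^0_{2j}.
\]
Every vertex of $H_0$ now has exactly one outgoing edge, and every directed walk reaches an active output in copy~0.
By~(N2), all active outputs of $N$ lie in one tree $T$ of $N_z$. From now on let $s$ denote its root, and let $z_i$ be the label of $s$.
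Every directed walk reaches $c_s$. So $H_0$ is connected and has exactly one cycle, namely
\[
c_s\to o_i^0\to\dots\to s^0\to c_s.
\]
Hence $H_0$ has two faces.

The copies $T^1$ and $T^2$ of $T$ are attached to the rest of $H_0$ only by the edges $s^1c_s$ and $s^2c_s$.
In the order~\eqref{eq:order}, reversed or not, these two edges alternate with the two edges of the cycle.
Therefore one face, $f_1$, goes around $T^1$, and the other face, $f_2$, goes around $T^2$. If $L=0$, we are done.

Let $L\ge1$. Each rung joins a vertex of $T^1$ to the corresponding vertex of $T^2$, and different rungs have different ends.
Corresponding vertices have equal labels, so their cyclic orders are reversed simultaneously and remain equal in $H(a,b)$.
Consequently $f_1$ and $f_2$ pass the places of attachment of the rungs in the same cyclic order.
Number the rungs by $\Z/L\Z$ in this order, and let $f_{p,l}$ be the part of $f_p$ from rung $l$ to rung $l+1$.
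When the rungs are restored, a face that has run along $f_{p,l}$ crosses rung $l+1$ and continues along $f_{3-p,\,l+1}$.
So the faces of $H(a,b)$ correspond to the orbits of
\[
(p,l)\mapsto(3-p,\ l+1)\qquad\text{on }\{1,2\}\times\Z/L\Z.
\]
There is one orbit if $L$ is odd, and there are two if $L$ is even.
\end{proof}

The pseudorandomness of $\Gamma_k$ is a standard consequence of Lindsey's inequality for Hadamard matrices (see~\cite{Jukna}). We need it in the following form.

\begin{lemma}
\label{lem:mixing}
Let $k$ be even and $q=2^{k/2}$. Every vertex of $\Gamma_k$ has degree $(q^2-q)/2$. Any two disjoint sets of more than $16q$ vertices each are linked.
\end{lemma}
\begin{proof}
Put $F_{ab}=(-1)^{Q(a+b)}$.
The matrix $F$ is a tensor power of a $4\times4$ sign matrix with exactly one $-1$ in each row and column.
Hence its row sums equal $q$, which gives the degree, and $FF^{T}=q^2I$. By the Cauchy--Schwarz inequality,
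\begin{equation}
\label{eq:lindsey}
\sum_{a\in Z}\sum_{b\in U}F_{ab}\le q\sqrt{|Z|\,|U|}\qquad\text{for all }Z,U\subseteq\F^k.
\end{equation}
Taking $Z=U$, we see that every set of more than $q$ vertices contains an edge.
Call a vertex \emph{poor for $U$} if it has fewer than $|U|/4$ neighbors in $U$. If $Z$ is the set of such vertices, the left side of~\eqref{eq:lindsey} is at least $|Z|\,|U|/2$. So $|Z|\le4q^2/|U|$.

Let $A,A'$ be disjoint and larger than $16q$. Fewer than $q/2$ vertices are poor for $A$ or for $A'$. Choose $a_1\in A$ that is poor for neither.
Its neighborhoods $A_1\subseteq A$ and $A_1'\subseteq A'$ are larger than $4q$.
Fewer than $q$ vertices are poor for $A_1'$, so some $a_2\in A_1$ has more than $q$ neighbors in $A_1'$.
Two of these neighbors are adjacent, and with $a_1,a_2$ they form the required clique.
\end{proof}

\section{Polynomial algorithms are neither direct nor ``direct''}
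\label{sec:main}

\begin{theorem}
\label{thm:main}
Let $n\ge4$. Every direct type tree and every ``direct type'' tree for the assignment problem $X_n$ has height at least
\[
2^{\,n/2^{7\sqrt{\log n}}}.
\]
With degenerate leaves allowed, there is a tree for $X_n$ of height less than $n2^{n-1}$ that is of both types.
\end{theorem}
\begin{proof}
\emph{Lower bound.}
Put $\nu=n/2^{7\sqrt{\log n}}$.
If $\nu<2$, the bound holds because the tree has at least $n!\ge24$ leaves.
Let $\nu\ge2$, so that $\log n>49$.
Let $t$ be the largest integer with $t^2+5t+5\le\log n$. Then
\[
2\le t\le\sqrt{\log n}-2\qquad\text{and}\qquad \log n<t^2+7t+11.
\]
Hence $k=2^{t^2}>n\,2^{-7t-11}\ge8\nu$. Put $q=2^{k/2}$.

By Theorem~\ref{thm:embed}, the graph of $X_n$ contains a copy of $\Gamma_k$. Let $S$ be the neighborhood of a vertex within this copy.
Lemma~\ref{lem:mixing} gives $|S|-1=(q^2-q)/2-1\ge q^2/4$ and $\beta(S)\le16q$.
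By Lemma~\ref{lem:adversary}, a tree of either type has height at least
\[
q/64=2^{k/2-6}\ge2^{4\nu-6}\ge2^{\nu}.
\]

\emph{Upper bound.}
Take the tree of Algorithm~\ref{alg}, keeping both outcomes of every comparison.
By induction on $|J|$, the weak inequalities along a chain imply that each $P(J)$ is optimal. So Definition~\ref{def:tree} holds.

Say that a permutation $\sigma$ \emph{uses} the pairs $(\sigma([j]),\sigma(j))$, $j\in[n]$. A pair $(J,c)$ is \emph{rejected} once its candidate $P(J,c)$ has been rejected.
The labels below a node are exactly the permutations that use no pair rejected so far.
Indeed, the returned permutation uses no rejected pair. Conversely, if no pair of $\sigma$ has been rejected, we can let its pairs win all their remaining comparisons.

Consider a node comparing $P=P(J,c)$ with $P'=P(J,c')$, and put $j=|J|$.
The labels lost along its two arcs use $(J,c)$ and $(J,c')$, respectively. Their earlier pairs were not rejected, so on the first $j$ rows they coincide with $P$ and $P'$.
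If $\sigma$ extends $P$ and $\tau$ extends $P'$, then $\tau^{-1}\sigma$ permutes $[j]$ nontrivially. So they can be adjacent only if they agree outside $[j]$.
Hence each element of $R_B^+$ has at most one neighbor in $R_B^-$, and Definition~\ref{def:direct1} holds.

Now fix a chain ending at $\bm x$. Every $\bm y\ne\bm x$ uses a pair rejected along this chain. Take such a pair with the smallest $j$. Then $\bm y$ extends its candidate $P$, which lost to some $P'$. If $\langle P-P',C\rangle>0$, then replacing $P$ by $P'$ improves $\bm y$. This proves~(*).

Finally, consider any node of the chain, with loser $P$ and winner $P'$. If $\bm x$ does not use the pair of $P'$, it is also a label in the other branch. If it does, then $\bm x$ extends $P'$. In that case $\langle P-P',C\rangle\ge0$ on $K(\bm x)$, and the cone in~(**) lies in a hyperplane. This proves~(**).
\end{proof}

The lower bound used only a copy of $\Gamma_k$, and additional edges cannot increase $\beta(S)$. So the bound holds for every 0/1 problem whose graph contains the graph of $X_n$. This covers the matching and perfect matching problems in the complete graph on $2n$ vertices, since their polytopes have $\conv(X_n)$ as a face.

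We have not closed the gap between the two bounds. It remains open whether the exponent $n^{1-o(1)}$ can be replaced by $\Omega(n)$.

\section{The graph determines the direct type complexity\\ up to a polynomial factor}
\label{sec:rho}

Let $D(X)$ be the least height of a direct type tree for $X$ in the sense of Definition~\ref{def:direct1}, with degenerate leaves allowed.
By Lemma~\ref{lem:clique} and Theorem~\ref{thm:main}, $D(X)$ is not bounded by any polynomial in $\omega(X)$ and the dimension. Put
\[
\rho(X)=\max_{S\subseteq X,\ |S|\ge2}\frac{|S|-1}{\beta(S)}.
\]
This number depends only on the graph of $X$. Restricting the maximum to cliques gives $\omega(X)-1$.

We use the following result of Kane, Lovett and Moran~\cite{KLM}. For every $W\subseteq\{-1,0,1\}^m$, the signs of all products $\langle w,C\rangle$, $w\in W$, can be determined by a deterministic decision tree of height $O(m\log m\log|W|)$ whose queries ask for the sign of $\langle B,C\rangle$ with $B\in W\cup(W-W)$.

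\begin{theorem}
\label{thm:rho}
For every problem $X\subseteq\{0,1\}^m$ with $m\ge2$,
\[
\rho(X)\le D(X)\le m\,\rho(X)+O(m^2\log m).
\]
\end{theorem}
\begin{proof}
The lower bound is Lemma~\ref{lem:adversary}(a). Write $\rho=\rho(X)$, and note that $\rho\ge1$.

For each nonempty $S\subseteq X$ we define a binary tree $T(S)$ with label set $S$, as yet without tests or signs.
If $|S|=1$, it is a single leaf.
Otherwise choose disjoint sets $A,A'\subseteq S$ of size $\beta(S)$ that are not linked, and let $T(S\setminus A)$ and $T(S\setminus A')$ be the two branches.
The sets of labels lost at the root are $A$ and $A'$, so the condition of Definition~\ref{def:direct1} holds at every node.
Each step multiplies $|S|-1$ by at most $1-1/\rho$. Since $|X|\le2^m$, the height of $T(X)$ is at most $\lceil m\rho\rceil$.

Next, test the signs of the $m$ coordinates of $C$, and then run the tree of~\cite{KLM} for $W=\{\bm x-\bm y\mid \bm x,\bm y\in X,\ \bm x\ne\bm y\}$.
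Keep only the nodes reached by a nonempty open set of inputs, and suppress the nodes left with one child.
We obtain a binary tree $T_0$ of height $O(m^2\log m)$.
The strict inequalities leading to a leaf define a nonempty open cone on which one solution $\bm x$ is optimal. The weak inequalities define its closure, which therefore lies in $K(\bm x)$. Label the leaf by $\bm x$.
This closure also lies in one orthant, with sign vector $\bm s\in\{-1,1\}^m$.

Replace the leaf by a copy of $T(X)$ with the test $\bm s$ at every internal node. Choose the signs so that the path consisting of positive arcs ends at a leaf labeled $\bm x$.
Every other path in this copy imposes $\langle\bm s,C\rangle\le0$. Within the orthant this forces $C=0$, for which every solution is optimal.
Doing this for all leaves of $T_0$ gives a linear separating tree for $X$.
At each node of $T_0$ both branches now contain all labels, so $R_B^+=R_B^-=\varnothing$.
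Hence the tree is of direct type, and it has the stated height.
\end{proof}

The upper bound in Theorem~\ref{thm:rho} describes what Definition~\ref{def:direct1} measures. It does not provide an efficient procedure, and we do not claim it for trees without degenerate leaves or for ``direct type'' trees. The lower bound of Theorem~\ref{thm:main} holds in all these cases.

\end{document}
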